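# THE EXACT ORDER OF THE CONVERGENCE RADIUS OF INEXACT NEWTON-LIKE METHODS WITH A NORMAL ITERATION OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact Newton-like methods with forcing bound $\theta$ under majorant and center-majorant conditions. Suppose that the space is a Hilbert space and that $\mathcal B(x)^{-1}F'(x)$ tends, at the solution, to a normal operator $M$ whose spectral points satisfy $|1-m|\le1-\mu$ and $|m|\le\Gamma(1-|1-m|)$. Fix $0<\Gamma\theta<1$, and fix majorants for $F'$ and $M^{-1}\mathcal B^{-1}F'-I$ that satisfy a Dini condition. We prove that the worst-case convergence radius over all dimensions has, as $\mu\to0$, the exact order
$$\mu^{\alpha/2},\qquad \alpha=\frac{1-\sqrt{1-\Gamma^2\theta^2}}{1+\sqrt{1-\Gamma^2\theta^2}}.$$
If $M$ is self-adjoint with extreme spectral points $\mu$ and $1$, every $\theta<1$ is allowed. In that situation the theorem of Argyros and Hilout [2] needs $\theta<\mu$, and gives a radius $O(\mu)$ in the Lipschitz case. Their Banach space theorem is contained in the case $M=I$ of our general statement.

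*Mathematics Subject Classification.* 65H10, 65J15, 49M15.

*Key words and phrases.* Inexact Newton-like method, majorant conditions, forcing terms, normal operator, convergence radius.

## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be Banach spaces, and let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be continuously differentiable. We consider the iterative computation of a regular solution $x^*$ of
$$F(x)=0.\tag{1.1}$$

In large problems, such as discretized differential equations, the derivative is often replaced by a cheaper invertible operator $\mathcal B(x)$, and the resulting linear equation is solved only approximately. This gives the inexact Newton-like method (INLM):
$$x_{n+1}=x_n+s_n,\qquad \mathcal B(x_n)s_n=-F(x_n)+r_n\qquad(n\ge0).\tag{1.2}$$
The residuals are controlled by forcing terms $\theta_n\ge0$ and invertible preconditioners $\mathcal P_n$:
$$\|\mathcal P_nr_n\|\le\theta_n\|\mathcal P_nF(x_n)\|,\qquad \theta_n\operatorname{cond}(\mathcal P_nF'(x_n))\le\theta.\tag{1.3}$$

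The local theory goes back to Dembo, Eisenstat and Steihaug [5], and the control (1.3) to Morini [11]. Ferreira and Gonçalves [7] obtained a convergence radius under a majorant condition, and Argyros and Hilout [2, Theorem 2.1] enlarged it by means of a center majorant. Later work removed the convexity of the majorant derivative [6], [8], and evaluated Lipschitz-type constants on restricted domains [1].

The theorems in [2], [7], [8], [11] make every step reduce the error. For this they require
$$w_1\theta+w_2<1,\tag{1.4}$$
where $w_1$ and $w_2$ bound $\|\mathcal B^{-1}F'\|$ and $\|\mathcal B^{-1}F'-I\|$. This is severe for a crude approximation $\mathcal B$. If $\mathcal B^{-1}F'$ has eigenvalues $1$ and $\mu\ll1$, then (1.4) forces $\theta<\mu$, and the radius in the Lipschitz case is $O(\mu)$.

Here we impose the bounds $w_1,w_2$ only after removing a fixed factor $M$ from $\mathcal B^{-1}F'$, and we allow the error to grow temporarily. For a normal $M$ on a Hilbert space, Theorem 2.1 gives an explicit radius under a spectral condition in place of (1.4). Theorem 2.2 shows that the order of this radius is exact in the setting of the abstract. For example, if $\mu I\le M\le I$, the order is $\mu^{1/18}$ for $\theta=0.6$, and $\mu^{1/8}$ for $\theta=0.8$.

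Some ingredients are known. The spectral condition is the small-gain, or stability radius, condition for the linearized iteration (see [9]). Gradient descent with a suitable step is known to converge linearly under any relative error below one [12], [4]. Quadratic Lyapunov functions with multipliers are standard in that setting [10]. Our main estimate is a discrete relative of maximal regularity with power weights [3]. To our knowledge, the exponent $\alpha$, the identity (2.12) which produces it, and the matching example are new.

Special cases and a numerical example close the paper.

## 2. LOCAL CONVERGENCE OF (INLM)

We write $U(x,t)$ and $\overline U(x,t)$ for open and closed balls. The spectrum $\operatorname{sp}M$ of an operator on a real space is that of its complexification. For $\eta\in(0,1)$, put
$$c=\sqrt{1-\eta^2},\qquad b=1+c,\qquad \alpha=\alpha(\eta)=\frac{1-c}{1+c}.\tag{2.1}$$

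**Theorem 2.1.** *Let $U(x^*,R)\subseteq\mathcal D$ with $0<R<\infty$, let $F(x^*)=0$, and let $F'(x^*)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$.*

*Assume that there are continuous nondecreasing functions $\omega_0:[0,R)\to[0,1)$ and $\omega:[0,R)\to[0,\infty)$, vanishing at $0$, such that for $t=\|x-x^*\|<R$ and $\tau\in[0,1]$:*
$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le\omega_0(t),\tag{2.2}$$
$$\|F'(x^*)^{-1}[F'(x)-F'(x^*+\tau(x-x^*))]\|\le\omega(t)-\omega(\tau t).\tag{2.3}$$

*Choose $M\in\mathcal L(\mathcal X,\mathcal X)$, $\mu\in(0,1]$ and $\Gamma\ge1$ such that one of the following holds:*

**(B)** *$M=I$ and $\mu=\Gamma=1$;*

**(H)** *$\mathcal X$ is a Hilbert space, $M$ is normal, and every $m\in\operatorname{sp}M$ satisfies $|1-m|\le1-\mu$ and $|m|\le\Gamma(1-|1-m|)$.*

*Let $w_1,w_2:[0,R)\to[0,\infty)$ be nondecreasing and continuous at $0$. Whenever $x_n\in U(x^*,R)$, assume that (1.3) holds, that $\mathcal B(x_n)$ is invertible, and that $C_n=M^{-1}\mathcal B(x_n)^{-1}F'(x_n)$ satisfies*
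$$\|C_n\|\le w_1(\|x_n-x^*\|),\qquad\|C_n-I\|\le w_2(\|x_n-x^*\|).\tag{2.4}$$

*Set:*
$$\beta(t)=\frac1{1-\omega_0(t)}\int_0^1\min\{\omega(t)-\omega(\tau t),\ \omega_0(t)+\omega_0(\tau t)\}\,d\tau,$$
$$\psi(t)=\sup_{0\le s\le t}\big\{w_1(s)(1+\theta)\beta(s)+w_1(s)\theta+w_2(s)\big\}.\tag{2.5}$$

**(a)** *Let $t\in(0,R)$ and $\eta\in(0,1)$ satisfy $\Gamma\psi(t)\le\eta$. With the notation (2.1), set*
$$\Lambda=\min\Big\{\mu^{-1/2},\ \sqrt{b/c}\;\mu^{-\alpha/2}\Big\}.\tag{2.6}$$
*If $\|x_0-x^*\|\le t/\Lambda$, then all iterates of (INLM) exist, they lie in $\overline U(x^*,t)$, and $x_n\to x^*$. Moreover,*
$$\|x_n-x^*\|\le\min\big\{\Lambda,\ \mu^{-1/2}q^n\big\}\|x_0-x^*\|,\qquad q=1-(1-\eta)\mu.\tag{2.7}$$
*In case* (B), *we also have $\|x_{n+1}-x^*\|\le\eta\|x_n-x^*\|$.*

**(b)** *Suppose that $\eta=\Gamma\psi(0)$ lies in $(0,1)$, and that*
$$\int_0^{R/2}\frac{\psi(s)-\psi(0)}s\,ds<\infty.\tag{2.8}$$
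*Then there is $\gamma>0$, depending only on $\Gamma$ and $\psi$, such that the iterates stay in $U(x^*,R)$ and converge R-linearly to $x^*$ whenever*
$$\|x_0-x^*\|\le\gamma\,\mu^{\alpha(\eta)/2}.$$

**Proof.** *Step 1: the error equation.* This step follows [7], [2]. Let $s=\|x_n-x^*\|<R$. By (2.2) and the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}F'(x^*)\|\le(1-\omega_0(s))^{-1}$. Put $d=F'(x_n)^{-1}F(x_n)$ and $e=F'(x_n)^{-1}r_n$. Then
$$x_n-x^*-d=F'(x_n)^{-1}\int_0^1[F'(x_n)-F'(x^*+\tau(x_n-x^*))](x_n-x^*)\,d\tau.$$
We can estimate the integrand by (2.3), or by using (2.2) twice. Hence $\|x_n-x^*-d\|\le\beta(s)s$. By (1.3),
$$\|e\|\le\theta_n\|(\mathcal P_nF'(x_n))^{-1}\|\,\|\mathcal P_nF'(x_n)\|\,\|d\|\le\theta(1+\beta(s))s.$$
Put $v_n=(I-C_n)(x_n-x^*)+C_n(x_n-x^*-d)+C_ne$. Since $s_n=-MC_n(d-e)$, we obtain
$$x_{n+1}-x^*=(I-M)(x_n-x^*)+Mv_n,\qquad\|v_n\|\le\psi(s)s.\tag{2.9}$$

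In case (B), (2.9) gives (a) by induction. Part (b) follows because $\psi$ is continuous at $0$. From now on we assume (H).

*Step 2: reduction to a positive multiplier.* By the spectral theorem, we may identify $\mathcal X$, complexified if necessary, with a space $L^2(\nu)$ on which $M$ is multiplication by a function $m$ with values in $\operatorname{sp}M$. Write
$$a=1-|1-m|\in[\mu,1],\qquad 1-m=\zeta(1-a),\qquad|\zeta|=1.$$
Put $z_n=\zeta^{-n}(x_n-x^*)$ and $u_n=\zeta^{-n-1}(m/a)v_n$. Then $\|z_n\|=\|x_n-x^*\|$, and (2.9) becomes
$$z_{n+1}=(1-a)z_n+au_n,\qquad\|u_n\|\le\Gamma\psi(\|z_n\|)\|z_n\|.\tag{2.10}$$

*Step 3: an identity.* For $\tau\ge0$, define
$$V_\tau(z)=\int\frac{|z|^2}{(1+ca)(1+\tau a)}\,d\nu.\tag{2.11}$$
We claim that for all $z,u\in L^2(\nu)$, with $z_+=(1-a)z+au$,
$$V_\tau(z_+)=\frac{\tau+1}{\tau+c}\,V_{\tau+b}(z)+\frac{\|u\|^2-\eta^2\|z\|^2-\Delta}{b(\tau+1)},\qquad\Delta\ge0.\tag{2.12}$$

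Abbreviate $k=\tau+1$, $h=1+ca$, $D=1+\tau a$ and $E=1+(\tau+b)a$. Expansion gives
$$E=h+ka,\qquad hD-bka^2=(1-a)E,\qquad(1-c)E+k(1-a)=2k-(\tau+c)h.$$
By the second relation, we have pointwise
$$|u|^2+\frac{bk(1-a)}E|z|^2-\frac{bk}{hD}|z_+|^2=\frac{(1-a)E}{hD}\Big|u-\frac{bka}Ez\Big|^2.\tag{2.13}$$
By the third relation and $\eta^2=b(1-c)$,
$$\Big(\frac{bk^2}{(\tau+c)hE}-\eta^2-\frac{bk(1-a)}E\Big)|z|^2=\frac{b\,(k-(\tau+c)h)^2}{(\tau+c)hE}|z|^2.\tag{2.14}$$
Let $\Delta_1$ and $\Delta_2$ be the integrals of the right sides of (2.13) and (2.14). Adding, integrating and dividing by $bk$ gives (2.12) with $\Delta=\Delta_1+\Delta_2$.

*Step 4: proof of* (a). Note that $\Lambda\ge1$. Let $N\ge1$, and suppose that $\|z_n\|\le t$ for $n<N$. Then $x_N$ exists, and $\|u_n\|\le\eta\|z_n\|$ for $n<N$. Define
$$W_j=V_{jb}(z_{N-j}),\qquad\lambda_j=\frac{jb+1}{jb+c},\qquad\Pi_j=\prod_{i=j}^{N-1}\lambda_i\qquad(0\le j\le N).$$
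For $i\ge1$, Bernoulli's inequality gives
$$\frac1{\lambda_i}=1-\frac{\alpha b}{ib+1}\ge\Big(\frac{(i-1)b+1}{ib+1}\Big)^\alpha.$$
The product telescopes, so $\Pi_j\le(Nb/j)^\alpha$ for $1\le j\le N$. Also,
$$W_N\le\frac{\|z_0\|^2}{1+Nb\mu}\le(Nb\mu)^{-\alpha}\|z_0\|^2.$$
Since $\lambda_0=1/c$, we obtain
$$\Pi_jW_N\le(j\mu)^{-\alpha}\|z_0\|^2\quad(1\le j\le N),\qquad\Pi_0W_N\le c^{-1}\mu^{-\alpha}\|z_0\|^2.\tag{2.15}$$
By (2.12), $W_j\le\lambda_jW_{j+1}$. Therefore
$$\|z_N\|^2\le bW_0\le(b/c)\,\mu^{-\alpha}\|z_0\|^2.\tag{2.16}$$

Next, the Cauchy–Schwarz inequality and $1-a+a\eta\le q$ give
$$|z_{n+1}|^2\le q\big((1-a)|z_n|^2+a|u_n|^2/\eta\big).$$
Divide by $a$ and integrate. For $n<N$ this yields
$$\|a^{-1/2}z_{n+1}\|^2\le q\big(\|a^{-1/2}z_n\|^2-(1-\eta)\|z_n\|^2\big)\le q^2\|a^{-1/2}z_n\|^2.$$
Thus $\|z_N\|\le\mu^{-1/2}q^N\|z_0\|$. Together with (2.16), this proves (2.7) for $n=N$. In particular $\|z_N\|\le t$, and (a) follows by induction.

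*Step 5: a lower bound for $\Delta$.* For (b), the nonlinear terms will be absorbed by $\Delta$. In the notation of Step 3, let $V=V_{\tau+b}(z)$ and $L=192/c^4$. We show that
$$\|u\|\le\|z\|\quad\Longrightarrow\quad\|z\|^2\le L(\Delta+V).\tag{2.17}$$

Put $g=u-bkaz/E=u-bz+bhz/E$. Since $E\ge D\ge1$ and $h\le b\le2$,
$$\|\sqrt{1-a}\,g\|^2\le2\Delta_1,\qquad\|z/E\|^2\le\int\frac{|z|^2}E\,d\nu\le2V.$$
Consequently
$$b\big(\|z\|-\|\sqrt a\,z\|\big)\le b\|\sqrt{1-a}\,z\|\le\|z\|+\sqrt{2\Delta_1}+4\sqrt{2V}.$$
Rearranging and squaring, we get
$$c^2\|z\|^2\le12\|\sqrt a\,z\|^2+6\Delta_1+96V.\tag{2.18}$$

Let $y=(\tau+c)a$, so that $E\le2+y$. The coefficient of $|z|^2$ on the right of (2.14) is at least $a(cy-1+c)^2/(yE)$. Where $y\ge2/c$, this is at least $c^2a/8$. Where $y<2/c$, we have $E\le4/c$, and so $a\le4/(cE)$. Hence
$$\|\sqrt a\,z\|^2\le8c^{-2}\Delta_2+8c^{-1}V.$$
Substitution in (2.18) proves (2.17).

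*Step 6: proof of* (b). Now $\eta=\Gamma\psi(0)$. Let $\varepsilon(s)=\Gamma(\psi(s)-\psi(0))$. By (2.8), we can choose $T\in(0,R)$ such that
$$\eta+\varepsilon(T)<1,\qquad4L\Big(\varepsilon(T)+\frac2\alpha\int_0^T\frac{\varepsilon(s)}s\,ds\Big)\le\ln2.\tag{2.19}$$
Set $\gamma=T/(2\sqrt L)$, and let $\|z_0\|\le\gamma\mu^{\alpha/2}$.

Suppose that $\|z_n\|\le T$ for $n<N$. We keep the notation of Step 4. The bounds (2.15) remain valid, since their proof did not involve the $u_n$. Put
$$\varepsilon_i=\varepsilon(Ti^{-\alpha/2}),\qquad Q_j=\prod_{i=j+1}^N\Big(1+\frac{4L\varepsilon_i}i\Big).$$
As $\varepsilon$ is nondecreasing, comparison with an integral gives
$$\sum_{i\ge1}\frac{\varepsilon_i}i\le\varepsilon(T)+\frac2\alpha\int_0^T\frac{\varepsilon(s)}s\,ds.$$
Hence $Q_j\le2$.

We prove by descending induction that $W_j\le Q_j\Pi_jW_N$. This is trivial for $j=N$. If it holds for $j+1$, then (2.15) gives
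$$2LW_{j+1}\le T^2(j+1)^{-\alpha}.\tag{2.20}$$
Apply (2.12) with $\tau=jb$, $z=z_{N-j-1}$ and $u=u_{N-j-1}$. By (2.10) and (2.19),
$$\|u\|\le\|z\|,\qquad\|u\|^2-\eta^2\|z\|^2\le2\varepsilon(\|z\|)\|z\|^2.$$

If $\|z\|^2\ge2LW_{j+1}$, then (2.17) and (2.19) give $\Delta\ge\|z\|^2/(2L)\ge2\varepsilon(T)\|z\|^2$. Hence $W_j\le\lambda_jW_{j+1}$.

If $\|z\|^2<2LW_{j+1}$, then (2.20) gives $2\varepsilon(\|z\|)\|z\|^2\le4L\varepsilon_{j+1}W_{j+1}$.

Since $b(jb+1)\ge j+1$ and $\lambda_j\ge1$, in both cases
$$W_j\le\Big(1+\frac{4L\varepsilon_{j+1}}{j+1}\Big)\lambda_jW_{j+1}.$$
This completes the descending induction.

For $j=0$ we obtain
$$\|z_N\|^2\le bW_0\le(2b/c)\,\mu^{-\alpha}\|z_0\|^2\le T^2.$$
So all iterates lie in $\overline U(x^*,T)$. The last part of Step 4, with $\eta+\varepsilon(T)$ in place of $\eta$, gives R-linear convergence. $\square$

We next show that neither the threshold for $\theta$ nor the exponent can be improved.

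**Theorem 2.2.** *Consider (INLM) with $\mathcal B\equiv M^{-1}$, $\mathcal P_n=I$ and $\theta_n=\theta$.*

**(a)** *Let $M$ be a normal operator on a Hilbert space with $\|I-M\|<1$. Suppose that $\theta|m|>1-|1-m|$ for some $m\in\operatorname{sp}M$. Then, for $F(x)=x$, there are runs satisfying (1.3) that start arbitrarily near $0$ and do not converge to $0$.*

**(b)** *Let $\Gamma\ge1$, $\eta=\Gamma\theta\in(0,1)$ and $K,R>0$. There are $C,\mu_0>0$, depending only on these numbers, such that for each $\mu\in(0,\mu_0]$ there exist:*

- *a finite-dimensional real Hilbert space $\mathcal X$ and an operator $M$ satisfying* (H), *self-adjoint if $\Gamma=1$;*
- *a $C^\infty$ map $F:\mathcal X\to\mathcal X$ with $F(x)=x$ on $U(0,R)$, whose derivative is $K$-Lipschitz on all of $\mathcal X$;*
- *a run satisfying (1.3), with $F'(x_n)=I$ for all $n$ and $\|x_0\|\le C\mu^{\alpha(\eta)/2}$, which ends at a zero of $F$ different from $0$.*

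**Proof.** (a) Use the functions $a$ and $\zeta$ of Step 2. The spectral subspace of $M$ for the set $\{\theta|m|>a\}$ is nonzero. Take any $x_0\ne0$ in it, and let $r_n=\zeta(a/m)x_n$. Then $\|r_n\|\le\theta\|x_n\|$ and $x_{n+1}=\zeta x_n$, so $\|x_n\|$ is constant. The set and the functions of $m$ used here respect complex conjugation if we take $\zeta=1$ at $m=1$. Hence the construction also works in a real space.

(b) We first construct a growing solution of the recursion in (2.10). Put
$$a_1=\frac2{1+\Gamma},\qquad p_1=\frac{a_1}{1+ca_1},\qquad\mu_0=\frac{p_1}2.$$
For $\mu\le\mu_0$, put $p_0=\mu/(1+c\mu)$ and $N=\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$. Equip $[p_0,p_1]$ with the measure $p^{\alpha-1}dp$, and define, for integers $s\ge0$,
$$a(p)=\frac p{1-cp}\in[\mu,a_1],\qquad Y_s(p)=(1-cp)^s(1+bps),\qquad G_s(p)=b^2ps(1-cp)^s.$$
Since $1-a=(1-bp)/(1-cp)$, we have
$$Y_{s-1}=(1-a)Y_s+aG_s\qquad(s\ge1).\tag{2.21}$$

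Let $\Psi_s(p)=p^\alpha(1+bps)(1-cp)^{2s+1}$. Using $(1+\alpha)b=2$ and $\eta^2=\alpha b^2$, we find
$$\begin{aligned}\Psi_s'(p)&=p^{\alpha-1}(1-cp)^{2s}\big[(\alpha+2ps)(1-cp)-(2s+1)cp(1+bps)\big]\\&\le p^{\alpha-1}(1-cp)^{2s}\big[\alpha+2(1-c)ps-2bcp^2s^2\big]\\&=b^{-2}p^{\alpha-1}\big(\eta^2Y_s^2-G_s^2\big).\end{aligned}$$
For $s\le N$ we have $bp_0s\le1$. Since $\Psi_s(p_1)\ge0$, integration gives
$$\|G_s\|^2\le\eta^2\|Y_s\|^2+b^2\Psi_s(p_0)\le\eta^2\|Y_s\|^2+2b^2\mu^\alpha.\tag{2.22}$$

Add to the measure space one atom of mass one, on which $a=\mu$. For $0\le n\le N$, define
$$\xi_n=\big(Y_{N-n},\ (8\mu^\alpha/\alpha)^{1/2}(1-\mu)^n\big),\qquad u_n=(G_{N-n},\ 0).$$
As $(1-\mu)^n\ge1/2$, the atom contributes at least $2b^2\mu^\alpha$ to $\eta^2\|\xi_n\|^2$. So (2.21) and (2.22) give
$$\xi_{n+1}=(1-a)\xi_n+au_n,\qquad\|u_n\|\le\eta\|\xi_n\|\qquad(n<N).\tag{2.23}$$
Moreover, with $C_1$ depending only on $\eta$,
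$$\|\xi_0\|^2\le\frac{8\mu^\alpha}\alpha+N^{-\alpha}\int_0^\infty\sigma^{\alpha-1}(1+b\sigma)^2e^{-2c\sigma}d\sigma\le C_1^2\mu^\alpha.\tag{2.24}$$

The interval $J=[p_1/2,p_1]\subseteq[p_0,p_1]$ does not depend on $\mu$. We have $Y_0=1$, each $Y_s$ with $s\ge1$ is a nonconstant polynomial, and $Y_s\to0$ uniformly on $J$. Thus $\inf_{s\ge1}\int_J(1-Y_s)^2p^{\alpha-1}dp>0$. It follows that, for some $\delta>0$ independent of $\mu$,
$$\delta\le\|\xi_N\|\le3/\sqrt\alpha,\qquad\|\xi_N-\xi_n\|\ge\delta\quad(n<N).\tag{2.25}$$

The norms in (2.23)–(2.25) involve only integrals of polynomials of degree at most $2N+2$. They are unchanged if we replace $p^{\alpha-1}dp$ by its Gauss quadrature rule with $N+2$ nodes in $[p_0,p_1]$. We make this replacement, and let $\mathcal X$ be the resulting complex $L^2$ space on $N+3$ points, regarded as a real Hilbert space.

At each point, $a\le\Gamma a\le2-a$. Hence there is a unimodular $\zeta$ such that $m=1-\zeta(1-a)$ has modulus $\Gamma a$. We take $\zeta=1$ if $\Gamma=1$. Multiplication by $m$ is then an operator $M$ satisfying (H). Put $\hat x_n=\zeta^n\xi_n$ and $\hat r_n=\zeta^{n+1}(a/m)u_n$. By (2.23),
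$$\hat x_{n+1}=\hat x_n+M(-\hat x_n+\hat r_n),\qquad\|\hat r_n\|\le\theta\|\hat x_n\|\qquad(n<N).$$
The $\xi_n$ are nonnegative, so $|\hat x_N-\hat x_n|\ge|\xi_N-\xi_n|$ pointwise. Therefore (2.24) and (2.25) hold for the $\hat x_n$ too.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$, and set
$$\Phi(x)=x-\chi\big(\|x-\hat x_N\|^2/\delta^2\big)\,\hat x_N.$$
Then $\Phi(x)=x$ on $U(0,\delta/2)$ and near each $\hat x_n$ with $n<N$. Also $\Phi(\hat x_N)=0$ and $\Phi'(\hat x_N)=I$. By (2.25), $\|\Phi''\|\le K_1$ with $K_1$ independent of $\mu$.

Finally, let $\ell=\max\{K_1/K,\,2R/\delta\}$ and $F(x)=\ell\,\Phi(x/\ell)$. Take $x_n=\ell\hat x_n$ and $r_n=\ell\hat r_n$ for $n<N$, and $x_n=\ell\hat x_N$ and $r_n=0$ for $n\ge N$. This run has the required properties, with $C=\ell C_1$. $\square$

**Remark 2.3.** Fix $R,\omega_0,\omega,w_1,w_2,\theta,\Gamma$ such that $w_1(0)=1$, $w_2(0)=0$, $0<\Gamma\theta<1$ and (2.8) holds. Let $\rho^*(\mu)$ be the supremum of the radii from which convergence to $x^*$ is guaranteed for all problems and runs satisfying the hypotheses of Theorem 2.1 in case (H). The example in Theorem 2.2(b) satisfies these hypotheses with $C_n=I$. Hence
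$$\gamma\,\mu^{\alpha(\Gamma\theta)/2}\le\rho^*(\mu)\le C\,\mu^{\alpha(\Gamma\theta)/2}\qquad(0<\mu\le\mu_0).\tag{2.26}$$
The dimension of the example grows as $\mu\to0$. We do not claim that the order is exact in a fixed dimension, when $\theta=0$, or when $w_2(0)>0$.

**Remark 2.4.** To recover Theorem 2.1 of [2], take $M=I$, constant $w_1,w_2$, and $\omega_0=f_0'+1$, $\omega=f'+1$. Here $f_0,f$ are the majorants of [2], normalized by $f(0)=0$ and restricted to the interval where $f_0'<0$. Then
$$\beta(t)\le\frac{f(t)-tf'(t)}{tf_0'(t)},$$
and the right side is increasing under the hypotheses of [2]. So $\psi(\|x_0-x^*\|)$ is at most the contraction factor $\alpha_0$ of [2], and $\Lambda=1$. Outside Hilbert spaces, our theorem covers only this case $M=I$.

Suppose next that $\mathcal B(x)^{-1}F'(x)$ tends to a normal operator $M$ as $x\to x^*$, and that it obeys the constant bounds $w_1$ and $w_2<1$ of [2] near $x^*$. The least admissible $\Gamma$ is at most $w_1/(1-w_2)$, so (1.4) implies $\Gamma\theta<1$. On a small ball, (2.4) holds for this $M$ with functions for which $\psi(0)=\theta$. Thus $\Gamma\theta<1$ suffices for local convergence.

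We now specialize the data.

**Case 1: (Lipschitz case).** Let $\omega_0(t)=K_0t$, $\omega(t)=Kt$ and $C_n=I$. Let $M$ be self-adjoint with extreme spectral points $\mu$ and $1$. Then $\Gamma=1$, and
$$\psi(t)\le\theta+(1+\theta)\frac{Kt}{2(1-K_0t)}.\tag{2.27}$$
So (2.8) holds, and every $\theta\in(0,1)$ gives a radius of at least $\gamma\mu^{\alpha(\theta)/2}$. In [2] one must take $w_1\ge1$ and $w_2\ge1-\mu$. This requires $\theta<\mu$ and gives a radius of at most $2\mu/K$.

**Case 2: (Constant approximation).** Let $\mathcal B(x)\equiv B$ and $M=B^{-1}F'(x^*)$. Then $C_n=F'(x^*)^{-1}F'(x_n)$, so (2.4) holds with $w_1=1+\omega_0$ and $w_2=\omega_0$, independently of $B$. If $B$ and $F'(x^*)$ are symmetric positive definite matrices with $\mu B\le F'(x^*)\le B$, then (H) holds with $\Gamma=1$ in the inner product defined by either matrix. All other hypotheses are then understood in that norm.

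**Example 2.5.** We use a vector form of the example in [2]. On Euclidean $\mathbb R^d$, $d\ge2$, let
$$F(x)=(e^{x_1}-1,\dots,e^{x_d}-1),\qquad x^*=0,\qquad R=1/2.$$
We may take $K_0=e-1$ and $K=e$. Let $\mathcal B(x)=F'(x)M^{-1}$, where $M$ is symmetric with extreme eigenvalues $10^{-6}$ and $1$. Theorem 2.1(a) and (2.27) give:

| $\theta$ | radius in [2] | $t$ | $\eta$ | radius $t/\Lambda$ |
|---|---|---|---|---|
| $0$ | $<7.4\times10^{-7}$ | $0.2$ | $0.42$ | $>0.098$ |
| $0.5$ | none, since (1.4) fails | $0.08$ | $0.69$ | $>0.017$ |

Restricting the domain does not close this gap. Every admissible $K$ is at least $1$, so the radius in [2] stays at most $2\times10^{-6}$.
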